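# The price of correct cardinality constraints in model-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds on cluster sizes can be enforced by solving a λ-assignment problem with log-likelihood weights. The worst effect of this step on the number of misclassifications is determined when model and bounds are correct and nothing is trimmed. Suppose that the $g$ populations and class sizes are known and that each bound is at most a fraction $\beta$ of its class size. The worst ratio of the expected error to that of the unconstrained Bayes rule is then exactly $1+\beta+\dots+\beta^{g-1}$. For greedy repair it is $1+\beta$, which is optimal. For $n\ge 2g$ objects and $\beta=1$, the worst ratio is asymptotic to $\min\{g,\ln n/\ln\ln n\}$.

The factor $g$ persists for global optima of the heteroscedastic determinant criteria. For equally large normal classes, let first the sample size and then the separation tend to infinity. Prescribing the true sizes multiplies the error rate by at most $g$, and planar examples come arbitrarily close. With a fixed relative slack in the bounds, or with equal covariance matrices, the factor is 1.

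**Key words** model-based clustering; size constraints; λ-assignment problem; constrained discriminant analysis; Bayes error; determinant criterion

## 1 Introduction

Knowledge of class sizes is a natural kind of prior information in classification. Slot [12] studied the profit to be drawn from it, and Tso et al. [13] imposed it in chromosome analysis by means of a transportation problem. Size constraints in least-squares clustering are treated by Aurenhammer et al. [3] and Rujeerapaiboon et al. [10]. For a recent transport-based approach see Shi et al. [11].

Gallegos and Ritter [7] introduced lower bounds $b_j$ on the cluster sizes into a heteroscedastic classification model, both to exclude degenerate clusters and to express prior knowledge. Their *multipoint reduction step* maximizes the likelihood over all labellings that respect the bounds. They also describe two greedy heuristics, which are inferior in terms of the criterion. Their Theorems 2.1 and 2.2 assert exact recovery for a fixed number of objects as separation increases, and hold for tight and loose bounds alike.

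Once some errors are unavoidable, the natural strengthening of these results is a comparison with the Bayes rule. Several related facts are known.

1. For two given populations and many objects, using the class sizes jointly gains asymptotically nothing over using them as prior weights, Hannan and Robbins [9].
2. Drawing labels from the posterior reproduces the class proportions and at most doubles the Bayes error. This is the calculation of Cover and Hart [6]. Xian et al. [14] characterize the least error under constraints on the label proportions by optimal transport, with costs linear in the posterior probabilities.
3. Classification likelihood estimates are asymptotically biased, Bryant and Williamson [4]. Their limits are studied by Gallegos and Ritter [8].

None of these results bounds the error of the assignment with *logarithmic* weights relative to the Bayes error, and we know of no earlier work that does. We call this ratio the *price* of the constraints and determine its worst case.

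For known populations and bounds of at most $\beta$ times the class sizes, the worst price is $1+\beta+\dots+\beta^{g-1}$. The heuristics of [7] attain the best possible value $1+\beta$, Theorem 2.3. Exact optimization can thus be worse than greedy repair by a factor close to $g/2$. Section 3 determines how many objects this requires.

Section 4 treats the global optima of the determinant criteria, with all parameters estimated. For well separated normal populations of equal size, the price is bounded by the length of the longest ring of touching ellipsoids, and it can approach $g$, Theorem 4.2. Hence the recovery theorems of [7] cannot be strengthened to an error bound with a factor below $g$.

We use the standard decomposition of flows, Ahuja et al. [1], the description of optimal assignments by additive weights [3], and the geometry of normal error exponents, Chernoff [5] and Anderson and Bahadur [2]. Throughout, nothing is trimmed, which is the case $r=n$ of [7].

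## 2 Statistical model and price of the multipoint step

Let $f_1,\dots,f_g$, $g\ge2$, be densities on an arbitrary sample space, and let $n_1,\dots,n_g\ge1$ be class sizes with sum $n$. The true labelling $\ell^0$ is uniformly distributed over the labellings with these sizes. Given $\ell^0$, the observations $X_i\sim f_{\ell^0_i}$ are independent. For a labelling $\ell$, let $n_j(\ell)$ be the size of cluster $j$ and put
$$\operatorname{err}(\ell)=\#\{i\mid \ell_i\ne\ell_i^0\}.$$

Fix $0<\beta\le1$ and integers $1\le b_j\le\beta n_j$. A labelling is *admissible* if $n_j(\ell)\ge b_j$ for all $j$. In particular, $\ell^0$ is admissible. The weights of [7], Section 3.3, evaluated at the true parameters, are
$$u_{ij}=\ln n_j+\ln f_j(X_i)\in[-\infty,\infty).$$
We compare three labellings.

(i) The *Bayes labelling* is $a_i=a(X_i)$, where $a(x)$ is the first index that maximizes $n_jf_j(x)$. It need not be admissible.

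(ii) The *multipoint labelling* $\ell^*$ maximizes $\sum_i u_{i,\ell_i}$ over the admissible labellings. Among several maximizers we take one that differs from $a$ in the fewest objects.

(iii) A *greedy repair* of $a$ moves $\sum_j(b_j-n_j(a))^+$ objects from clusters with a surplus directly to the deficient clusters. Both primal heuristics of [7], Appendix B.2, are of this kind.

Put $\eta=\mathrm E\operatorname{err}(a)$ and assume $\eta>0$. The *price* of a rule with output $\ell$ is $\mathrm E\operatorname{err}(\ell)/\eta$. We write
$$M_j=\{i\mid \ell_i^0=j,\ a_i\ne j\},\qquad e_j=\#M_j,$$
so that $\operatorname{err}(a)=\sum_je_j$ and $n_j(a)\ge n_j-e_j$.

### 2.1 Proposition

(a) $\operatorname{err}(\ell^*)\le(1+\beta+\dots+\beta^{g-1})\operatorname{err}(a)$.

(b) A greedy repair makes at most $(1+\beta)\operatorname{err}(a)$ errors.

**Proof.** (a) For each object with $\ell_i^*\ne a_i$ draw an arc from $a_i$ to $\ell_i^*$. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ count the arcs entering and leaving $j$.

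Returning an object to its Bayes label does not decrease the total weight. The choice of $\ell^*$ therefore has two consequences. There is no directed cycle, since undoing its moves would preserve all sizes. Moreover, $\mathrm{in}_j>0$ implies $n_j(\ell^*)=b_j$, since otherwise one move into $j$ could be undone. For such $j$,
$$\mathrm{in}_j\le\beta n_j\qquad\text{and}\qquad \mathrm{in}_j=b_j-n_j(a)+\mathrm{out}_j\le e_j+\mathrm{out}_j-(1-\beta)n_j .$$
Averaging these estimates with weights $1-\beta$ and $\beta$ gives $\mathrm{in}_j\le\beta(e_j+\mathrm{out}_j)$. This also holds if $\mathrm{in}_j=0$. By Lemma A.1, at most $(\beta+\dots+\beta^{g-1})\operatorname{err}(a)$ objects are moved.

(b) Since $e_j\le n_j$, we have $b_j-n_j(a)\le e_j-(1-\beta)n_j\le\beta e_j$. □

The following *chain model* has correct posterior probabilities and yet makes the longest possible sequence of moves the cheapest one. The sample space is $1..g$. For $j<g$, population $j$ has mass $1-\varepsilon$ at the point $j$ and mass $\varepsilon$ at $j+1$. Population $g$ has mass $K/n_g$ at $g$ and the rest at 1, where it hides population 1. We require
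$$n_{j+1}=b_j\quad(j\le g-2),\qquad n_g\ge2K\varepsilon^{1-g},\tag{1}$$
and take $\varepsilon$ so small that the numbers
$$c_j=\ln\frac{n_{j+1}(1-\varepsilon)}{n_j\varepsilon}\quad(1\le j\le g-2),\qquad c_{g-1}=\ln\frac K{n_{g-1}\varepsilon}$$
are positive. Let $G$ be the event that all objects of each class $j<g$ fall on the point $j$ and at least $b_{g-1}$ objects of class $g$ fall on $g$.

### 2.2 Lemma

In the chain model, $\eta=n_1+\varepsilon(n_2+\dots+n_{g-1})$. On $G$, every admissible labelling of maximal weight makes $n_1+b_1+\dots+b_{g-1}$ errors.

**Proof.** Put $c_0=\ln\frac{n_g-K}{n_1(1-\varepsilon)}$. By (1),
$$c_0-\sum_{j\ge1}c_j=\ln\frac{(n_g-K)\,\varepsilon^{g-1}}{K(1-\varepsilon)^{g-1}}>0 .$$
The Bayes rule thus assigns the point 1 to class $g$ and each other point $j$ to class $j$. This gives $\eta$.

Consider an admissible labelling of finite weight on $G$. Let $y_0$ count the objects at the point 1 with label 1, and let $y_j$, $1\le j<g$, count those at $j+1$ with label $j$. All other objects carry their Bayes labels. Admissibility implies
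$$y_0+y_1\ge b_1,\qquad b_{j-1}-y_{j-1}+y_j\ge b_j\quad(2\le j<g),$$
so $y_j\ge b_j-y_0$ for $1\le j<g$. The loss of weight relative to $a$ is therefore
$$c_0y_0+\sum_{j\ge1}c_jy_j\ \ge\ \sum_{j\ge1}c_jb_j+y_0\Big(c_0-\sum_{j\ge1}c_j\Big).$$
The choice $y_0=0$, $y_j=b_j$ is available on $G$. It is admissible, since it leaves $n_g+n_1-b_{g-1}\ge n_g$ objects in cluster $g$. Hence it is the only optimal choice of the counts. It misclassifies all of class 1 and all moved objects. □

### 2.3 Theorem

Fix $g\ge2$ and $0<\beta\le1$. Take suprema over all populations, class sizes, and bounds $b_j\le\beta n_j$.

(a) The supremum of the price of the multipoint labelling is $1+\beta+\dots+\beta^{g-1}$.

(b) The supremum for a greedy repair is $1+\beta$. No rule with admissible output has a smaller one, even if it knows the populations and class sizes.

**Proof.** The upper bounds follow from Proposition 2.1.

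(a) Use the chain model with $n_1=N$ large and $b_j=\lfloor\beta n_j\rfloor$. Let $\varepsilon\to0$ and $K\to\infty$, subject to (1). Then $P(G)\to1$ and $\eta\to N$. The supremum is thus at least $(N+b_1+\dots+b_{g-1})/N$. Now let $N\to\infty$.

(b) Let all $f_j$ be equal, $n_1=N$, $n_g=N^2$, and $n_j=\lceil1/\beta\rceil$ otherwise. Put $b_j=\lfloor\beta n_j\rfloor$. Then $\eta=N+O(1)$, and the output of any rule is independent of $\ell^0$. If its first cluster has $m\ge b_1$ objects, the symmetric difference of this cluster and class 1 has expected size
$$N+m-2mN/n\ \ge\ N+b_1(1-2N/n).$$
All objects in this difference are misclassified. Let $N\to\infty$. □

## 3 Dependence on the size of the data set

The chain model needs many objects when $g$ is large. We show next that every example does. Let $\Pi(n,g)$ be the supremum of the price of the multipoint labelling over all models with $n$ objects, $g$ classes, and $b_j\le n_j$. Put $L_n=\ln n/\ln\ln n$.

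### 3.1 Theorem

As $n\to\infty$, uniformly in $2\le g\le n/2$,
$$\Pi(n,g)=(1+o(1))\min\{g,L_n\}.$$
The lower bound holds even with $b_1=\dots=b_g=1$.

**Proof.** *Lower bound.* Put $k=\min\{g,\lfloor L_n\rfloor-1\}$, $\varepsilon=1/\ln n$, and $K=\ln n$. Use the chain model with $k$ classes, where $n_k=n-g+1$ and all other sizes and all bounds are 1. Add $g-k$ classes of size 1, each concentrated on a new point of its own. They do not interact with the chain.

Condition (1) holds for large $n$ because $2(\ln n)^k\le2n/\ln n\le n/2$. By Lemma 2.2, the price is at least
$$k\,\frac{1-k\varepsilon-e^{-K}}{1+k\varepsilon}=(1-o(1))k .$$

*Upper bound.* Proposition 2.1 gives the bound $g$. It remains to show that, for every $y>1$,
$$\mathrm E\operatorname{err}(\ell^*)\le\Big(2+y+\frac{\ln n+4}{\ln y}\Big)\eta .\tag{2}$$
The choice $y=\ln n/(\ln\ln n)^2$ then completes the proof.

Condition on $\ell^0$. Let $\nu$ be the measure of mass $n$ with density $\sum_kn_kf_k$. Put
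$$q_j=\frac{n_jf_j}{\sum_kn_kf_k},\qquad q_{ij}=q_j(X_i),\qquad c_{ij}=-\ln q_{ij}\ge0.$$
Then $\ell^*$ minimizes $\sum_ic_{i,\ell_i}$ over the admissible labellings. For any function $\psi\ge0$,
$$\mathrm E\sum_i\psi(X_i)=\int\psi\,d\nu,\qquad \mathrm E\sum_{\ell^0_i=j}\psi(X_i)=\int\psi q_j\,d\nu .\tag{3}$$
In particular, $\eta_j:=\mathrm Ee_j=\int_{a\ne j}q_j\,d\nu$ and $\eta=\int(1-q_a)\,d\nu$. Define
$$h_j=\#\{i\mid\ell_i^0\ne j,\ a_i=j\},\qquad T_j=\sum_{i:\ \ell_i^0\ne j,\ a_i\ne j}q_{ij}.$$
We have $\sum_j\mathrm Eh_j=\eta$ and, by (3), $\mathrm ET_j\le\eta_j$.

Call class $j$ *simple* if $e_j=1$ and $h_j=0$. Call a simple class *served* if some object $k_j$ satisfies $\ell^*_{k_j}=j\ne a_{k_j}$. Choose one such object for each served class and collect them in a set $D$. Clearly $\#D\le\operatorname{err}(a)$.

Let $\ell'$ agree with $\ell^0$, except that the element of $M_j$ keeps its Bayes label whenever $j$ is simple and not served. For such a class,
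$$n_j(\ell')\ge n_j-1=n_j(a)\ge n_j(\ell^*)\ge b_j .$$
Every other cluster of $\ell'$ contains its whole class, so $\ell'$ is admissible. Comparing $\ell^*$ with $\ell'$ gives
$$B:=\sum_{i\notin D}c_{i,\ell_i^*}\ \le\sum_{a_i=\ell_i^0}c_{i,a_i}+\sum_jB_j,\tag{4}$$
where $B_j$ is $\sum_{i\in M_j}c_{i,\ell_i'}$, diminished by $c_{k_j,j}$ if $j$ is served. We claim that
$$B_j\le\sum_{i\in M_j}\Big(\ln n+\frac{T_j+h_j+\#(M_j\setminus\{i\})}{n\,q_{ij}}\Big).\tag{5}$$
We use $\ln t\le\ln n+t/n$ and distinguish three cases.

- If $j$ is not simple, each numerator in (5) is at least 1, and $c_{ij}\le\ln n+1/(nq_{ij})$.
- If $j$ is simple and not served, with $M_j=\{i\}$, then $B_j=c_{i,a_i}\le\ln g\le\ln n$.
- If $j$ is served, with $M_j=\{i\}$, then either $k_j=i$ and $B_j=0$, or $k_j$ contributes to $T_j$ and $B_j\le\ln(T_j/q_{ij})$.

This proves (5). Its numerator is independent of $X_i$ and has mean at most $2\eta_j+\mathrm Eh_j$. By (3), $\mathrm E\sum_{i\in M_j}1/q_{ij}\le n$. Hence $\sum_j\mathrm EB_j\le(\ln n+3)\eta$. The first sum on the right of (4) has mean $-\int q_a\ln q_a\,d\nu\le\eta$. Thus
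$$\mathrm EB\le(\ln n+4)\eta .$$

Finally, an object misclassified by $\ell^*$ is misclassified by $a$, or lies in $D$, or lies outside $D$ and has $\ell_i^*\ne a_i$. In the last case $q_{i,\ell_i^*}\le1-q_{i,a_i}$, so $1-q_{i,a_i}\ge1/y$ or $c_{i,\ell_i^*}\ge\ln y$. Therefore
$$\operatorname{err}(\ell^*)\le2\operatorname{err}(a)+y\sum_i(1-q_{i,a_i})+\frac B{\ln y},$$
and taking expectations gives (2). □

## 4 Normal populations with estimated parameters

The chain model has a hidden class, very unequal sizes, and known parameters. For tight bounds, the factor $g$ needs none of these features.

Fix pairwise different $m_1,\dots,m_g\in\mathbb R^d$ and positive definite matrices $V_1,\dots,V_g$. For $\kappa>0$, let $P_j=N_d(\mu_j,V_j)$ with density $f_j$, where $\mu_j=\kappa m_j+O(1)$ as $\kappa\to\infty$. The data are the first $n/g$ terms of an i.i.d. sequence from each $P_j$, the sequences being independent. All bounds equal $b=\lfloor\beta n/g\rfloor$.

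Let $\ell^{(n)}$ be a global optimum of the constrained ML or MAP determinant criterion, (4) or (7) in [7]. Equivalently, it maximizes
$$\sum_i\ln\big(\pi_{\ell_i}\hat f_{\ell_i}(X_i)\big)\tag{6}$$
over the admissible labellings. Here $\hat f_k$ is the normal density fitted to cluster $k$, and $\pi_k=1/g$ for ML and $\pi_k=n_k(\ell)/n$ for MAP. Errors are counted after the best permutation of the labels.

A *limiting error rate* is a limit point $R$ of $\operatorname{err}(\ell^{(n)})/n$ as $n\to\infty$ with $\kappa$ fixed. We compare it with the Bayes error rate $R_B=1-g^{-1}\int\max_jf_j$. From now on, $o$- and $O$-terms refer to $\kappa\to\infty$ and have non-random bounds. The letter $c$ denotes varying positive constants independent of $\kappa$.

### 4.1 Lemma

There are numbers $\delta_\kappa\to0$ with the following property. For each large $\kappa$, almost surely, every limiting error rate is the error rate of a rule
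$$a_\lambda(x)=\operatorname*{argmax}_k\,\big(v_k(x)+\lambda_k\big),$$
where the $v_k$ are quadratic polynomials with non-constant differences and

(i) $|v_k(x)-\ln f_k(x)|\le\delta_\kappa$ for $\|x\|\le\kappa^2$;

(ii) $\lambda=0$ if $\beta<1$;

(iii) $\sum_jP_j(a_\lambda=k)=1$ for all $k$ if $\beta=1$.

**Proof.** Almost surely, the empirical distribution of each class converges weakly to $P_j$, together with its second moments. The measures
$$\frac1n\sum_{i:\ \ell_i^0=j,\ \ell_i^{(n)}=k}\delta_{X_i}$$
are then tight and integrate $\|x\|^2$ uniformly. Pass to a subsequence along which the error rate tends to $R$ and these measures have limits $\nu_{jk}$.

We have $\sum_k\nu_{jk}=P_j/g$. The measure $\nu_k=\sum_j\nu_{jk}$ has a density and mass at least $\beta/g$. Hence the fitted parameters have non-singular limits, and we now write $\pi_k$ and $\hat f_k$ for the limits. Put $\hat f=\sum_k\pi_k\hat f_k$ and $f=\sum_kf_k/g$. Since $\ell^0$ is admissible, (6) yields
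$$\int f\ln\hat f\ \ge\ \sum_k\int\ln(\pi_k\hat f_k)\,d\nu_k\ \ge\ \sum_k\int\frac{f_k}g\ln\frac{f_k}g .$$
With $\ln(1+t)\le\sqrt t$ it follows that
$$\int f\ln\frac f{\hat f}\le\frac1g\sum_k\int f_k\ln\Big(1+\sum_{j\ne k}\frac{f_j}{f_k}\Big)\le\frac1g\sum_{j\ne k}\int\sqrt{f_jf_k}\le e^{-c\kappa^2}.$$
By Pinsker's inequality,
$$\|\hat f-f\|_1\le e^{-c\kappa^2}.\tag{7}$$

We next match the components. Choose a unit vector $w$ for which the numbers $w^{\mathrm T}m_k$ are different, and consider the slabs $|w^{\mathrm T}(x-\mu_k)|\le\sqrt\kappa$. By (7), each slab has $\hat f$-mass $1/g+o(1)$. Since $\pi_k\ge\beta/g$, each $\hat f_k$ has mass $o(1)$ outside the slabs.

The projection of $\hat f_k$ on $w$ is unimodal. Between two slabs, its density is therefore at least the smaller of its averages over them. The gaps are wider than the slabs, so $\hat f_k$ has mass $1-o(1)$ in a single slab. This matches components and slabs bijectively. After relabelling, (7) gives $\pi_k=1/g+o(1)$ and $\|\hat f_k-f_k\|_1=o(1)$. Thus the normalized measure $\nu_k$ has mean $\mu_k+o(1)$ and covariance matrix $V_k+o(1)$.

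Chebyshev's inequality now shows $\nu_{jk}(\mathbb R^d)=o(1)$ for $j\ne k$. So each $\nu_k$ has mass $1/g+o(1)$, the best permutation is the identity, and $R=\sum_{j\ne k}\nu_{jk}(\mathbb R^d)$.

Put $v_k=\ln(g\pi_k\hat f_k)$. On the unit ball about $\mu_k$, both $\pi_k\hat f_k$ and $f_k/g$ are bounded away from zero, while all other components of $\hat f$ and $f$ are at most $e^{-c\kappa^2}$. By (7), the quadratic polynomial $v_k-\ln f_k$ has $L^1$-norm at most $e^{-c\kappa^2}$ on this ball. Its coefficients in $x-\mu_k$ are therefore exponentially small, which proves (i).

By [7], Proposition 3.1, $\ell^{(n)}$ solves the multipoint optimization problem for its own fitted parameters. The linear relaxation of this problem has integral vertices. Duality thus provides multipliers $\lambda_k^{(n)}\ge0$ such that each label $\ell_i^{(n)}$ maximizes the fitted weight plus $\lambda_k^{(n)}$. The multiplier of a cluster with more than $b$ elements vanishes. If $\beta<1$, this eventually applies to all clusters.

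In general, the differences of the multipliers stay bounded as $n\to\infty$, since each cluster meets a fixed compact set. Subtract $\lambda_1^{(n)}$ and pass to a limit $\lambda$. Then $\nu_{jk}$ is carried by the set where $v_k+\lambda_k$ is maximal. The $\hat f_k$ are different, so ties form a Lebesgue null set. Hence $\nu_{jk}$ is the restriction of $P_j/g$ to $\{a_\lambda=k\}$, and the remaining claims follow. □

The price depends on how the populations touch. Put
$$Q_j(x)=(x-m_j)^{\mathrm T}V_j^{-1}(x-m_j),\qquad\rho_J=\min_x\max_{j\in J}Q_j(x),\qquad\rho=\min_{j\ne k}\rho_{\{j,k\}} .$$
The ellipsoids $\{Q_j\le\rho\}$ have disjoint interiors. The *contact graph* $\Gamma$ joins $j$ and $k$ if their ellipsoids touch, that is, if $\rho_{\{j,k\}}=\rho$. Let $\operatorname{circ}\Gamma\le g$ be the length of its longest cycle, or 2 if there is none.

### 4.2 Theorem

In the normal setup above, the following statements hold almost surely for all limiting error rates $R$ of either criterion.

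(a) If $\beta<1$, or if $V_1=\dots=V_g$, then $R=(1+o(1))R_B$.

(b) In all cases, $R\le(\operatorname{circ}\Gamma+o(1))R_B$.

(c) For all $d\ge2$, $g\ge2$, and $\delta>0$, there is such a family of populations for which $\beta=1$ gives $R\ge(g-\delta)R_B$ for all large $\kappa$.

**Proof.** For each $\kappa$, choose an arbitrary rule with the properties stated in Lemma 4.1, and let $R$ be its error rate. It suffices to prove the claims for every such choice. Write $a_0$ for the rule with the same $v_k$ and $\lambda=0$.

*Overlaps.* Uniformly in $x$, $\ln f_j(\kappa x)=-\kappa^2Q_j(x)/2+O(\kappa(1+\|x\|))$. Laplace's method gives
$$\int\min_{j\in J}f_j=\exp\big(-\tfrac12\kappa^2(\rho_J+o(1))\big).\tag{8}$$
The number $gR_B$ lies between the maximum and the sum of these integrals over all pairs. Hence $R_B=\exp(-\kappa^2(\rho+o(1))/2)$.

No three of the ellipsoids share a point, since their outer normals there would be pairwise opposite. So (8) is $o(R_B)$ for all triples and for all pairs that are not edges of $\Gamma$. Also, $P_j(\|x\|>\kappa^2)\le e^{-c\kappa^4}=o(R_B)$.

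Put $\Lambda_{jk}=\ln(f_k/f_j)$ and $t_{jk}=\lambda_j-\lambda_k$. If the $t_{jk}$ stay bounded, then for $j\ne k$,
$$P_j(\Lambda_{jk}>t_{jk}+2\delta_\kappa)-o(R_B)\le P_j(a_\lambda=k)\le P_j(\Lambda_{jk}\ge t_{jk}-2\delta_\kappa)+o(R_B).\tag{9}$$
The right estimate follows from 4.1(i). For the left one, suppose that $\|x\|\le\kappa^2$ and $k$ beats $j$, but a third class $l$ wins. Then $f_j(x)$ is at most a constant times $\min(f_j,f_k,f_l)(x)$, and (8) applies. In the same way, all terms of (9) are $o(R_B)$ unless $\{j,k\}$ is an edge. These statements also cover the Bayes rule $a$.

*The rule $a_0$.* For $\|x\|\le\kappa^2$ we have $f_a-f_{a_0}\le(e^{2\delta_\kappa}-1)f_{a_0}$. Moreover, $g^{-1}\int_{a_0\ne a}f_{a_0}\le R_B$. Hence
$$a_0\text{ has error rate }(1+o(1))R_B .\tag{10}$$
This settles the case $\beta<1$. From now on let $\beta=1$.

(a) Let the $V_j$ be equal, let $\Delta$ be the Mahalanobis distance of $\mu_j$ and $\mu_k$, and let $\Phi$ be the standard normal distribution function. Then $P_j(\Lambda_{jk}>t)=\Phi(-\Delta/2-t/\Delta)$. For $t=o(1)$, this equals $(1+o(1))\Phi(-\Delta/2)$, and $\Phi(-\Delta/2)=O(R_B)$ is symmetric in $j$ and $k$. By (9),
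$$P_j(a_0=k)-P_k(a_0=j)=o(R_B).$$
Under the mixture $f=\sum_jf_j/g$, each set $\{a_0=k\}$ thus has mass $1/g+o(R_B)$.

For $j\ne k$, let $z_{jk}$ be the $f$-mass of $\{a_0=j,\ a_\lambda=k\}$. It is positive only if $\lambda_k>\lambda_j$, so this flow is acyclic. By 4.1(iii), inflow and outflow differ by $o(R_B)$ at each vertex. Lemma A.1 gives $\sum z_{jk}=o(R_B)$, and (10) proves (a).

(b) By 4.1(iii), the numbers $F_{jk}=P_j(a_\lambda=k)/g$, $j\ne k$, form a circulation with total $R$. Write it as a weighted sum of distinct simple directed cycles.

Each cycle has an arc $j\to k$ with $\lambda_k\le\lambda_j$. On such an arc, $a_\lambda=k$ implies $a_0\ne j$ almost everywhere. The total flow on these arcs is therefore at most the error rate of $a_0$. By (10), the weights of the cycles sum to at most $(1+o(1))R_B$. Cycles that use only edges of $\Gamma$ have length at most $\operatorname{circ}\Gamma$. It remains to show that every other cycle has weight $o(R_B)$.

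At the minimizer of $\max(Q_j,Q_k)$, the two functions are equal and their gradients are non-zero and opposite in direction. So there is $s=s_{jk}\in(0,1)$ with $\min((1-s)Q_j+sQ_k)=\rho_{\{j,k\}}$. Markov's inequality and Laplace's method give
$$\big(F_{jk}-e^{-c\kappa^4}\big)^+\le e^{s(1-t_{jk})}\int f_j^{1-s}f_k^s=\exp\big(-st_{jk}-\tfrac12\kappa^2(\rho_{\{j,k\}}+o(1))\big).$$
Raise this to the power $1/s_{jk}$ and multiply along a cycle. The $t_{jk}$ cancel. The weight of the cycle is thus at most
$$e^{-c\kappa^4}+\exp\big(-\tfrac12\kappa^2(\bar\rho+o(1))\big),$$
where $\bar\rho$ is the mean of the $\rho_{\{j,k\}}$ along the cycle with weights $1/s_{jk}$. If the cycle leaves $\Gamma$, then $\bar\rho>\rho$. This proves (b).

(c) We work in the plane. For $d>2$, append independent standard normal coordinates, which change neither $\Gamma$ nor the likelihood ratios. Let first $g\ge3$ and $0<\sigma\le1/4$.

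*A ring of discs and one thin ellipse.* Put $V_j=I$ for $j<g$ and
$$V_g=\operatorname{diag}(\sigma^2,\tau^2),\qquad m_g=0,\qquad m_1=(1+\sigma,0),\qquad m_{g-1}=(0,1+\tau).$$
The ellipse $\{Q_g\le1\}$ touches the unit disc about $m_1$ with its flat side and the one about $m_{g-1}$ with its tip. If $g=3$, choose $\tau\in[1/2,1]$ so that $\|m_1-m_2\|=2$.

If $g\ge4$, put $\tau=1$, so that $2<\|m_1-m_{g-1}\|<3$. Let $m_1,\dots,m_{g-1}$ be the vertices of a convex polygon inscribed in a circle, with all remaining sides of length 2. Place it on the side of the line $m_1m_{g-1}$ away from the origin. Its diagonals are longer than 2.

Each intermediate vertex $(x,y)$ has norm greater than 2. Otherwise it would be at least as close to the origin as to $m_1$ and $m_{g-1}$. This would mean $x\le(1+\sigma)/2$ and $y\le1$, so the vertex would not lie beyond the line. The intermediate unit discs therefore miss the ellipse. In both cases $\rho=1$, and $\Gamma$ is the cycle that we orient as
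$$1\to g\to g-1\to\dots\to2\to1 .$$

*Flows on the ring.* Put $\mu_j=\kappa m_j$ for $j<g$ and $\mu_g=(\theta_1,\theta_2)/\kappa$. Lemma B.1 applies to each arc after a rigid motion. Given $K>1$, choose $\theta_1$ and $\theta_2$ so that its constants are as follows.

| arc | $A$ | $\alpha'/\alpha$ | $s$ |
|---|---|---|---|
| $1\to g$ | $K$ | $\sigma$ | $\sigma/(1+\sigma)$ |
| $g\to g-1$ | $1$ | $1/\tau$ | $1/(1+\tau)$ |
| all others | $1$ | $1$ | $1/2$ |

With $\varepsilon_\kappa$ as in that lemma, (9) applied to the Bayes rule gives
$$\lim\frac{gR_B}{\varepsilon_\kappa}=\sum_{\text{arcs}}A\Big(1+\frac{\alpha'}\alpha\Big)\le K(1+\sigma)+2g .\tag{11}$$

The $t_{jk}$ stay bounded. Indeed, for each edge and either orientation,
$$gR\ge P_j(\Lambda_{jk}>t_{jk}+1)-o(R_B).$$
If $t_{jk}\to-\infty$ along a sequence, Lemma B.1 would give $R/\varepsilon_\kappa\to\infty$, contrary to (b) and (11).

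Consider any sequence $\kappa\to\infty$ along which the $t_{jk}$ converge. By (9) and Lemma B.1, the net flow $g(F_{jk}-F_{kj})/\varepsilon_\kappa$ along an arc with $t_{jk}\to t$ converges to
$$Ae^{-st}\Big(1-\frac{\alpha'}\alpha e^t\Big),\tag{12}$$
a decreasing function of $t$. Since $F$ is a circulation and the flows outside $\Gamma$ are negligible, (12) has the same value $J$ on all $g$ arcs. The limits $t$ sum to zero around the ring.

We claim that $J\ge K-1$ if $\sigma$ is small. Assume $J\le K$ and put $T=2\ln(4K)$. On each arc other than $1\to g$ we have $A=1$, $s\ge1/2$, and $\alpha'/\alpha\le2$. There, (12) exceeds $K$ for $t\le-T$, so $t>-T$. Hence $t<gT$ on the arc $1\to g$, and
$$J\ge Ke^{-\sigma gT}\big(1-\sigma e^{gT}\big)\ge K-1$$
for all $\sigma$ below a bound depending only on $K$ and $g$.

Thus $\lim gR/\varepsilon_\kappa\ge gJ\ge g(K-1)$ along each such sequence. By (11),
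$$\liminf_{\kappa\to\infty}\frac R{R_B}\ge\frac{g(K-1)}{K(1+\sigma)+2g}.$$
This exceeds $g-\delta$ if first $K$ is chosen large and then $\sigma$ small.

For $g=2$, keep only the first disc and the ellipse, with $\tau=1$. Again $t_{12}$ stays bounded. The net flow (12) must now vanish, so $e^t=1/\sigma$. Hence $R/R_B\to2\sigma^{\sigma/(1+\sigma)}/(1+\sigma)$, which tends to 2 as $\sigma\to0$. □

In the ring, the Bayes errors run almost entirely from class 1 to class $g$. Returning the surplus directly costs about $\ln(1/\sigma)$ per object, so the optimum passes it around the ring and makes an error at every contact. On the same data, the bound $b=\lfloor0.99\,n/g\rfloor$ gives asymptotically the Bayes error, by 4.2(a). A greedy repair of that solution to the exact sizes at most doubles its error, by the argument of Proposition 2.1(b).

The ring is a specially tuned configuration, and 4.2(b) shows that a long cycle of contacts is necessary. On the real line, or when a single pair of populations is closest, the limiting price is at most 2.

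## Appendices

## A Acyclic flows

For numbers $z_{jk}\ge0$, $j\ne k\in1..g$, put $\mathrm{in}_j=\sum_kz_{kj}$ and $\mathrm{out}_j=\sum_kz_{jk}$. For $\beta=1$, the following lemma reflects the familiar fact that a path has at most $g-1$ arcs.

### A.1 Lemma

Suppose that the arcs with $z_{jk}>0$ form no directed cycle and that $\mathrm{in}_j\le\beta(e_j+\mathrm{out}_j)$ with numbers $e_j\ge0$. Then
$$\sum_{j,k}z_{jk}\le(\beta+\dots+\beta^{g-1})\sum_je_j .$$

**Proof.** Number the vertices so that all arcs lead to smaller indices, and put $Z_k=\sum_{j\le k}\mathrm{in}_j$. Then $\sum_{j\le k}\mathrm{out}_j\le Z_{k-1}$, whence $Z_k\le\beta(\sum_je_j+Z_{k-1})$. Since $Z_0=0$ and the total flow is $Z_{g-1}$, the claim follows by induction. □

## B Two touching normal populations

Let $\varphi_\omega$ be the density of $N(0,\omega^2)$ and put $\varepsilon_\kappa=\varphi_1(\kappa)/\kappa$. Fix $\alpha,\alpha',\omega,\omega'>0$ and $\theta\in\mathbb R$, and let $\zeta_\kappa\to0$. Consider
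$$P=N(0,\alpha^2)\otimes N(0,\omega^2),\qquad P'=N\big(\kappa(\alpha+\alpha')-\theta/\kappa,\ \alpha'^2\big)\otimes N(\zeta_\kappa,\omega'^2).$$
Put $\Lambda=\ln(dP'/dP)$, $s=\alpha'/(\alpha+\alpha')$, and
$$A=e^{\theta/(\alpha+\alpha')}\Big(\frac\alpha{\alpha'}\Big)^s\int\varphi_\omega^{1-s}\varphi_{\omega'}^s .$$
By the choice of $\theta$, the constant $A$ can be given any positive value.

### B.1 Lemma

If $t_\kappa\to t\in\mathbb R$, then
$$\frac{P(\Lambda>t_\kappa)}{\varepsilon_\kappa}\to Ae^{-st},\qquad\frac{P'(\Lambda<t_\kappa)}{\varepsilon_\kappa}\to A\,\frac{\alpha'}\alpha\,e^{(1-s)t}.$$

**Proof.** Write the coordinates as $(\kappa\alpha+\xi/\kappa,\ y)$. The densities in $(\xi,y)$, divided by $\varepsilon_\kappa$, are
$$p_\kappa=\frac1\alpha\exp\Big(-\frac\xi\alpha-\frac{\xi^2}{2\kappa^2\alpha^2}\Big)\varphi_\omega(y),\qquad p'_\kappa=\frac1{\alpha'}\exp\Big(\frac{\xi+\theta}{\alpha'}-\frac{(\xi+\theta)^2}{2\kappa^2\alpha'^2}\Big)\varphi_{\omega'}(y-\zeta_\kappa).$$
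They converge pointwise to $p=\alpha^{-1}e^{-\xi/\alpha}\varphi_\omega(y)$ and $p'=\alpha'^{-1}e^{(\xi+\theta)/\alpha'}\varphi_{\omega'}(y)$.

On each of the two events, the relevant density is at most a constant times $\min(p_\kappa,p'_\kappa)$. It is therefore bounded by a constant times $e^{-c|\xi|-cy^2}$, and dominated convergence applies.

The inequality $p'>e^tp$ is equivalent to $\xi>\xi_0(y)$, where
$$e^{-\xi_0(y)/\alpha}=e^{-st}\,e^{\theta/(\alpha+\alpha')}\Big(\frac{\alpha\,\varphi_{\omega'}(y)}{\alpha'\varphi_\omega(y)}\Big)^s .$$
The first limit is thus $\int\alpha\,p(\xi_0(y),y)\,dy=Ae^{-st}$. The second is $\int\alpha'p'(\xi_0(y),y)\,dy$. Since $p'=e^tp$ on the boundary, it equals $(\alpha'/\alpha)e^t$ times the first. □
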